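# Semiparametric Mixture Regression versus a Continuum of Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite mixture of linear regressions with unspecified error densities is known to be identifiable among finite mixtures. This leaves open whether a continuum of slopes could generate the same data. We show that, when the covariate support has interior points, this can happen only if the conditional law of the response at every such point dominates a multiple of the Cauchy law. In particular, it cannot happen when the errors have a mean. For bounded covariates the condition is exact if there is one component, or if the error densities are positive, continuous and monotone in the tails.

We then ask how quickly data exclude other slopes. Suppose there are $m$ components, the error tails are $O(y^{-\alpha})$ with $\alpha>1$, and the covariate density is smooth and positive on a cube. A confidence set valid for all coefficient laws then bounds the mean truncated squared distance to the true slopes by $n^{-\gamma}$, up to logarithms. The exponent $\gamma$ is explicit and eventually decreases geometrically in $m$. For $\alpha\le2$ it equals $\{(\alpha-1)/(\alpha+1)\}^m$. It is optimal for bounded covariates, collinear slopes and error densities of exact order $(1+|y|)^{-\alpha-1}$.

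## 1. Introduction

Mixtures of regressions describe a population as a few latent groups, each with its own response to the covariates. Let $X\in\mathbb R^p$ be the covariate vector. In the semiparametric model of Ma, Wang, Xu and Yao (2018), the response has conditional density
$$f(y\mid x)=\sum_{j=1}^m\pi_j\,g_j(y-\beta_{0j}-x^{\rm T}\beta_j),\tag{1}$$
where the weights $\pi_j$ are positive, the slopes $\beta_j$ are distinct and the error densities $g_j$ are unspecified. Extending Hunter and Young (2012), they proved that (1) is identifiable if each $g_j$ has mean zero and the support of $X$ contains an open set. Kitamura and Laage (2018) gave related results that also identify the number of components.

These theorems compare one finite mixture with another, so they take the existence of groups for granted. The natural alternative is that the slope varies from one individual to the next. Since the $g_j$ are free, it is not evident that the two explanations can be told apart.

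We therefore place (1) inside the random coefficient model
$$Y=A+X^{\rm T}B,\qquad (A,B)\sim\mu\ \text{ independently of }X,\tag{2}$$
where $\mu$ is any probability law on $\mathbb R^{p+1}$. Model (1) corresponds to
$$\mu_0(da,db)=\sum_{j=1}^m\pi_j\,g_j(a-\beta_{0j})\,da\;\delta_{\beta_j}(db).\tag{3}$$
We ask when $\mu_0$ is the only law that fits the data.

When $X$ has limited support, existing results for (2) take two main forms. The first uses moments. Cuesta-Albertos, Fraiman and Ransford (2007) and Masten (2018) assume that the law of $(A,B)$ is determined by its moments, which excludes Student and lognormal errors. Hermann and Holzmann (2021) identify finitely many moments, and Gao and Pesaran (2023) use moments to identify a categorical slope. The second form, due to Gaillac and Gautier (2021), leaves $A$ unrestricted but restricts the slopes of every candidate law.

Some condition is needed. If $Z$ and $W$ are independent standard Cauchy variables, then $Z+x(W-Z)$ is standard Cauchy for every $x\in[0,1]$, so a random slope can imitate a zero slope. This phenomenon is classical; see Ferguson (1962) and Pillai and Meng (2016).

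We prove that, for a covariate support with nonempty interior, the Cauchy law is the only obstruction: identification can fail only if the conditional law of the response contains a Cauchy component. No restriction is placed on the competing law. For bounded covariates we prove the converse when $m=1$, and for every $m$ when the error densities are positive, continuous and monotone in the tails.

The number of components plays no role in this criterion, but it has a strong effect on precision. Under polynomial error tails and a locally smooth design density, we give a rate at which the data exclude other slopes. Once $m$ is large relative to the tail index $\alpha$, each further component multiplies the exponent by $(\alpha-1)/(\alpha+1)$. We show that this loss is unavoidable for bounded covariates, collinear slopes and error densities of exact polynomial order.

Section 2 states the results. Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in Sections S.1–S.5 of the Supplement.

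## 2. Mixture of regressions among all random coefficient models

### 2.1 Identifiability results

Let $\mathcal X$ be the support of $X$. Write $P_{\mu,x}$ for the law of $A+x^{\rm T}B$ and $P_\mu$ for the law of $(X,Y)$. By weak continuity in $x$, we have $P_\mu=P_{\mu_0}$ exactly when $P_{\mu,x}=P_{\mu_0,x}$ for all $x\in\mathcal X$. We call $\mu_0$ *fully identifiable* if no other probability law $\mu$ satisfies this.

A law $P$ on $\mathbb R$ has a *Cauchy component* if $P(dy)\ge c(1+y^2)^{-1}dy$ for some $c>0$.

**Theorem 1** (Identifiability). *Let $\mu_0$ be any law under which $B$ is bounded, for instance (3). If $P_{\mu_0,x}$ has no Cauchy component at some interior point $x$ of $\mathcal X$, then $\mu_0$ is fully identifiable.*

**Remark 1.** A law with a mean has no Cauchy component. Hence the assumptions of Ma et al. (2018) already exclude every other model of the form (2). Much less suffices. It is enough that $\liminf_{y\to\infty}y\,P_{\mu_0,x}\{(y,\infty)\}=0$, or that $f(\cdot\mid x)$ is continuous and vanishes at one point.

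**Theorem 2** (Converse). *Let $\mu_0$ be given by (3), and let $\mathcal X$ be bounded with nonempty interior.*

*(a) If some $g_j$ has a Cauchy component, then $\mu_0$ is not fully identifiable. Thus for $m=1$, full identifiability holds if and only if $g_1$ has no Cauchy component.*

*(b) Suppose each $g_j$ is positive, continuous and eventually monotone in each tail. Then $\mu_0$ is fully identifiable if and only if*
$$\liminf_{|y|\to\infty}\;y^2\sum_{j=1}^m g_j(y)=0.$$

*In both parts, when identification fails, there is a competing law whose slope distribution has a nonzero atomless part.*

**Remark 2.** The assumption on $B$ in Theorem 1 cannot simply be dropped. Distinct laws with all moments finite can have the same projections along an open cone of directions (Bélisle, Massé and Ransford, 1997).

### 2.2 Estimation procedure

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (2), with empirical law $\widehat P$. We use a minimum distance method in the spirit of Beran and Millar (1994). A *box* is a product of intervals, possibly unbounded. For a box $Q\times J\subset\mathbb R^p\times\mathbb R$, let
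$$\widehat P_\mu(Q\times J)=\frac1n\sum_{i=1}^n1(X_i\in Q)\,P_{\mu,X_i}(J).$$
With $\epsilon_n=n^{-1/2}\log n$, define
$$d_n(\mu)=\sup_{\text{boxes }F}\bigl|\widehat P(F)^{1/2}-\widehat P_\mu(F)^{1/2}\bigr|,\qquad \mathcal C_n=\{\mu:d_n(\mu)\le\epsilon_n\}.$$
The square roots make the distance sensitive to the tails. The set $\mathcal C_n$ serves as a confidence set, and any of its members serves as an estimator. Its construction uses neither $m$ nor a bound on the slopes.

### 2.3 Asymptotic properties

**Theorem 3.** *For every true law $\mu_0$ and all $n$ larger than a number depending only on $p$, we have $\operatorname{pr}(\mu_0\in\mathcal C_n)\ge1-n^{-2}$. If $\mathcal X$ has nonempty interior and $\mu_0$ is fully identifiable, then with probability one every sequence $\mu_n\in\mathcal C_n$ converges weakly to $\mu_0$.*

Now let $\mu_0$ be given by (3). We measure the slope heterogeneity outside the $m$ groups by
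$$L(\mu)=\int\min\Bigl\{1,\ \min_j|b-\beta_j|^2\Bigr\}\,\mu(da,db).$$
For $0<\delta\le1$, the fraction of slopes farther than $\delta$ from every $\beta_j$ is at most $L(\mu)/\delta^2$. Fix $\alpha>1$ and consider the following assumptions.

* **A1.** On some closed cube, $X$ has a positive density with continuous derivatives up to order $p$.
* **A2.** For each $j$, $\int_{|u|>y}g_j(u)\,du=O(y^{-\alpha})$ as $y\to\infty$.
* **A3.** The set $\mathcal X$ is bounded, and the slopes $\beta_j$ lie on a line.
* **A4.** For some $c>0$, $g_j(y)\ge c(1+|y|)^{-\alpha-1}$ for all $j$ and $y$.

The collinearity in A3 is automatic if $p=1$ or $m\le2$. Define
$$k=\min\Bigl\{m,\Bigl\lfloor\frac{\alpha+2}{4}\Bigr\rfloor\Bigr\},\qquad \gamma=\min\Bigl\{\frac12,\ \frac{\alpha}{\alpha+4k}\Bigl(\frac{\alpha-1}{\alpha+1}\Bigr)^{m-k}\Bigr\}.\tag{4}$$

**Theorem 4.** *Under A1 and A2 there is a constant $C$ such that, with probability one, for all large $n$,*
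$$\sup_{\mu\in\mathcal C_n}L(\mu)\le C(\log n)^{m+1}n^{-\gamma}.$$

**Theorem 5.** *Assume A3 and A4, and let $\theta>0$. There are $c>0$ and laws $\mu_n$ with $L(\mu_n)\ge cn^{-\gamma}$ such that $P_{\mu_n}^{\otimes n}$ and $P_{\mu_0}^{\otimes n}$ are within total variation distance $\theta$.*

By Theorem 5, any confidence set with coverage $1-\theta$ throughout model (2) contains $\mu_n$ with probability at least $1-2\theta$ when the data come from $\mu_0$. So $\gamma$ is the optimal exponent under A1–A4.

If $\alpha\ge4m$, then $\gamma=1/2$, and $L^{1/2}$ has, up to logarithms, the rate $n^{-1/4}$ familiar from overfitted parametric mixtures (Chen, 1995). The geometric factor in (4) has a different source. An approximate version of the Cauchy example can be hidden far out in the tails. The slopes it creates conceal a second such perturbation at a smaller scale, and this repeats $m-k$ times.

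## 3. Examples

Throughout this section $X$ is uniform on $[0,1]$.

*Case I: Student errors.* Let the $g_j$ be Student densities with $\alpha$ degrees of freedom and arbitrary scales. For every $m$, the model is fully identifiable if and only if $\alpha>1$. The optimal exponents $\gamma$ are as follows.

| | $\alpha=3/2$ | $\alpha=2$ | $\alpha=3$ | $\alpha=5$ | $\alpha=8$ |
|---|---|---|---|---|---|
| $m=1$ | 1/5 | 1/3 | 3/7 | 1/2 | 1/2 |
| $m=2$ | 1/25 | 1/9 | 3/14 | 10/27 | 1/2 |
| $m=3$ | 1/125 | 1/27 | 3/28 | 20/81 | 7/18 |

*Case II: a single zero.* Let $m=1$ and $g_1(y)\propto y^2/(1+y^2)^2$. The tails have the Cauchy order, yet the model is fully identifiable because $g_1(0)=0$. Thus the order of the tails does not decide identifiability.

*Case III: complementary tails.* Let $g_1$ be positive, continuous and unimodal, with a Cauchy right tail and a normal left tail, and let $g_2(y)=g_1(-y)$. A single regression with either error density is fully identifiable. By Theorem 2(b), no mixture of the two is.

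## 4. Discussion

Under the assumptions of Ma et al. (2018), the finite group structure is itself determined by the distribution of the data within model (2). Confirming it from a sample can nevertheless be very slow when the tails are heavy and there are several groups.

Three questions remain. For $m\ge2$ and irregular error densities, we do not have a necessary and sufficient condition. For slopes that are not collinear, Theorem 4 is only an upper bound, and the optimal exponent may depend on their configuration. Finally, we have not addressed the computation of $\mathcal C_n$.

## Supplement

We write $z=(a,b)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### S.1 Proof of Theorem 1

For a finite signed measure $\sigma$ on $\mathbb R^2$, put $\widehat\sigma(t,s)=\int e^{i(ta+sb)}d\sigma$. Call $\sigma$ *null* if $\widehat\sigma(t,s)=0$ whenever $|s|\le|t|$. The $a$-marginal of a null measure is zero. Let
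$$\lambda_\eta(u)=\frac{\eta}{\pi(\eta^2+u^2)},\qquad K_\eta(a,b)=2\lambda_\eta(a+b)\lambda_\eta(a-b).$$
Then $K_\eta$ is the density of the half-sum and half-difference of two independent Cauchy variables of scale $\eta$. Hence
$$\widehat K_\eta(t,s)=e^{-\eta\max(|t|,|s|)},\tag{5}$$
and both marginals of $K_\eta$ equal $\lambda_\eta$.

**Lemma 1.** *If $\sigma$ is null, the $a$-marginal of $b^2\lambda_\eta(b)\sigma$ has density*
$$V(y)=\int b^2K_\eta(y-a,b)\,\sigma(da,db).$$

*Proof.* Since $b^2\lambda_\eta(b)$ is bounded, $V$ is integrable. Its Fourier transform is $\int e^{ita}b^2h_t(b)\,d\sigma$, where $h_t(b)=\int e^{itu}K_\eta(u,b)\,du$.

By (5), the Fourier transform of $h_t-\lambda_\eta$ is $w(s)=e^{-\eta\max(|t|,|s|)}-e^{-\eta|s|}$. Its distributional second derivative $w''$ is a finite measure supported on $[-|t|,|t|]$. Fourier inversion gives $b^2\{h_t(b)-\lambda_\eta(b)\}=-(2\pi)^{-1}\int e^{-isb}w''(ds)$. Therefore
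$$\int e^{ita}b^2\{h_t(b)-\lambda_\eta(b)\}\,d\sigma=-\frac1{2\pi}\int\widehat\sigma(t,-s)\,w''(ds)=0.$$
So $V$ and the stated marginal have the same Fourier transform. ∎

**Lemma 2.** *Let $\mu_0$ be a law on $\mathbb R^2$ under which $B$ is bounded, and suppose that its $a$-marginal $G$ has no Cauchy component. If $\sigma$ is null and $\sigma\ge-C\mu_0$, then $b^2\sigma$ is finite and null.*

*Proof.* Write the Jordan decomposition $\sigma=\sigma_+-\sigma_-$, so that $\sigma_-\le C\mu_0$. If $\int b^2d\sigma_+<\infty$, then the transform of $b^2\sigma$ is $-\partial_s^2\widehat\sigma$. This vanishes for $|s|<|t|$, and by continuity for $|s|\le|t|$, as required.

Suppose instead that $\int b^2d\sigma_+=\infty$. By Lemma 1 and monotone convergence, there is a fixed $r$ such that, for all large $\eta$,
$$\pi\eta\int_{-r}^rV(y)\,dy=\int_{|a|\le r}\frac{\eta^2b^2}{\eta^2+b^2}\,d\sigma\ge1.$$
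Write $V=V_+-V_-$, where $V_\pm$ is the integral against $\sigma_\pm$. Then $V_+(y')\ge1/(2\pi r\eta)$ at some $y'\in[-r,r]$.

We now use Harnack's inequality for the product Poisson kernel. If $|u-u'|\le\eta$, then $\lambda_\eta(u)\ge\lambda_\eta(u')/3$. Thus $V_+(y)\ge V_+(y')/9$ whenever $|y-y'|\le\eta$. Also $V_-\le C\eta^{-2}$, because $K_\eta\le\eta^{-2}$. Consequently, for all large $\eta$,
$$V(y)\ge c/\eta\qquad\text{for }|y|\le\eta/2.$$

On the other hand, $b^2\lambda_\eta(b)\le\eta$. The measures $\sigma_+$ and $\sigma_-$ have the same $a$-marginal, which is at most $CG$. Lemma 1 therefore gives $V(y)\,dy\le C\eta\,G(dy)$. It follows that $G(dy)\ge c\eta^{-2}dy$ on $[-\eta/2,\eta/2]$ for all large $\eta$. So $G$ has a Cauchy component, a contradiction. ∎

To prove the theorem, suppose that $P_\mu=P_{\mu_0}$ and $\mu\ne\mu_0$. By the Cramér–Wold theorem, there is a vector $v$ for which $(A+x^{\rm T}B,\ v^{\rm T}B)$ has different laws under $\mu$ and $\mu_0$. Scale $v$ so that $x+uv\in\mathcal X$ for $|u|\le1$, and replace $\mu,\mu_0$ by these two laws on $\mathbb R^2$.

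Then $\nu=\mu-\mu_0$ is null and nonzero. Under $\mu_0$, the law of $A$ has no Cauchy component, and $|B|\le M$ for some $M$. Since $b^{2q}\nu\ge-M^{2q}\mu_0$, Lemma 2 shows by induction that $b^{2q}\nu$ is null for every $q$.

Null measures have total mass zero, so $\int b^{2q}d\mu\le M^{2q}$ for every $q$. Hence $|B|\le M$ under $\mu$ too. For each $t\neq0$, the function $\widehat\nu(t,\cdot)$ is therefore entire and vanishes on an interval. Thus $\nu=0$, a contradiction. ∎

### S.2 Proof of Theorem 2

Call $v\ne0$ *short* if $|x^{\rm T}v|\le1$ on $\mathcal X$. For short $v$, the image of a null measure under $(a,b)\mapsto(a,\beta+bv)$ has zero projection at every $x\in\mathcal X$. It suffices to find a nonzero sum $\Lambda$ of such images with $\Lambda\ge-C\mu_0$, since $\mu_0+\Lambda/C$ is then a competing probability law. By (5), the measure
$$\Gamma_\eta=K_\eta-\lambda_\eta\otimes\delta_0$$
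is null.

For (a), take the image of $\Gamma_1$ with $\beta=\beta_j$. The equivalence for $m=1$ follows from this and Theorem 1.

For (b), monotonicity gives $f(2y\mid x)\le\sum_jg_j(y)$ for large $|y|$. If the lower limit is zero, the continuous density $f(\cdot\mid x)$ has no Cauchy component, and Theorem 1 applies.

Suppose that the lower limit is positive. We assemble one Cauchy density from pieces of the different components. Let $\phi$ be smooth, even and nonincreasing in $|u|$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Decompose $\lambda_\eta$ into the central piece $\lambda_\eta(a)\phi(a/\eta)$ and the pieces
$$\psi(a)=\lambda_\eta(a)\{\phi(a/R)-\phi(2a/R)\}\,1(\pm a>0),\qquad R=2\eta,4\eta,\dots.$$
Each has the form $\psi(a)=\eta R^{-2}\psi_*(a/R)$, where $\psi_*$ ranges over a bounded set of Schwartz functions that does not depend on $\eta$.

For large $\eta$, some $g_j$ is at least $cR^{-2}$ at $\pm4R$. By monotonicity we can thus assign to each piece an index $j$ such that $\pi_jg_j(a-\beta_{0j})\ge cR^{-2}$ on its support. Write $\beta_j-\beta_1=h_jv_j$ with $v_j$ short and $h_1=0$.

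Let $\Psi_*$ be the real Schwartz function on $\mathbb R^2$ with transform $\widehat\psi_*(t)\phi(s/\sqrt{1+t^2})$. These functions also form a bounded set. Put $\Psi(z)=\eta R^{-3}\Psi_*(z/R)$. Then $\Psi-\psi\otimes\delta_0$ is null. Since translates of null measures are null, so is
$$\sigma_\psi=\psi\otimes(\delta_0-\delta_{h_j})+\{\Psi(a,b-h_j)-\Psi(a,b)\}.$$

The density in braces has absolute value at most $C\eta R^{-4}(1+|z|/R)^{-5}$. Summed over all pieces, this is at most
$$C\eta(\eta+|z|)^{-4}\le C\eta^{-1}K_\eta(z),$$
with $C$ independent of $\eta$. Fix $\eta$ so large that the sum is at most $K_\eta/(2m)$.

For each $j$, add to $\Gamma_\eta/m$ all the $\sigma_\psi$ assigned to $j$, and take the image under $(a,b)\mapsto(a,\beta_1+bv_j)$. Let $\Lambda$ be the sum of these $m$ images. It consists of a nonzero positive measure with atomless slopes, minus the central piece placed at slope $\beta_1$, minus each $\psi$ placed at its assigned slope. By the assignment, and because $g_1$ is positive and continuous, $\Lambda\ge-C\mu_0$. ∎

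### S.3 Proof of Theorem 3

We use the Vapnik–Chervonenkis inequalities for relative deviations (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, each of $\sup(P-\widehat P)/P^{1/2}$ and $\sup(\widehat P-P)/\widehat P^{1/2}$ exceeds $u$ with probability at most $4\mathbb S(2n)e^{-nu^2/4}$. If neither does, then $\sup|\widehat P^{1/2}-P^{1/2}|\le u$.

Apply this with $u=\epsilon_n/4$ to the boxes and to the sets $H_z=\{x\in Q:a+x^{\rm T}b\in J\}$. Both classes have VC dimension bounded in terms of $p$. The quantities $\widehat P_\mu(Q\times J)$ and $P_\mu(Q\times J)$ are the $\mu$-integrals of the empirical and true probabilities of $H_z$. By the triangle inequality in $L^2(\mu)$, their square roots also differ by at most $u$.

Put $d(\mu)=\sup_F|P_\mu(F)^{1/2}-P_{\mu_0}(F)^{1/2}|$, the supremum being over boxes. For large $n$, with probability at least $1-n^{-2}$,
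$$\sup_\mu|d_n(\mu)-d(\mu)|\le\epsilon_n/2.\tag{6}$$
This proves the coverage statement. By the Borel–Cantelli lemma, (6) holds for all large $n$ almost surely.

Let $Q_0\subset\mathcal X$ be a cube. The function $z\mapsto E\{1(X\in Q_0)\min(1,|a+X^{\rm T}b|)\}$ is continuous and positive on the unit sphere. Hence, for every $\mu$ and $R$,
$$\mu(|z|>R)\le C\,P_\mu(X\in Q_0,\ |Y|>cR).\tag{7}$$
If $\mu_n\in\mathcal C_n$, then $P_{\mu_n}\to P_{\mu_0}$ weakly by (6), and $(\mu_n)$ is tight by (7). Every limit point $\mu$ satisfies $P_\mu=P_{\mu_0}$, so it equals $\mu_0$. ∎

### S.4 Proof of Theorem 4

By (6), it suffices to prove that, for small $\epsilon$ and $\ell=\log(1/\epsilon)$,
$$d(\mu)\le\epsilon\quad\Longrightarrow\quad L(\mu)\le C\ell^m\epsilon^{2\gamma}.\tag{8}$$
As in the moment theory of finite mixtures (Lindsay, 1989), we bound the integral of $\prod_jw_j$, where $w_j(b)=|b-\beta_j|^2$. We introduce one factor at a time and truncate at a smaller radius after each.

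After translating and rescaling $X$, the cube in A1 is $Q_0=[-N,N]^p$ with $N=2m+1$. Choose $C_0\ge1$ with $|a+x^{\rm T}b|\le C_0|z|$ on $Q_0$. Let $U_q$ be a sum of $q$ independent uniform vectors on $[-1,1]^p$. For $1\le q\le N$ and $|x|_\infty\le N-q$, define
$$\Pi_{q,x}\sigma(J)=\int\operatorname{pr}\{a+b^{\rm T}(x+U_q)\in J\}\,\sigma(dz).$$
Let $\Delta_q(\sigma,y)$ be the supremum of $|\Pi_{q,x}\sigma(J)|$ over these $x$ and all intervals $J\subset\{u:|u|\ge y\}$. It is nonincreasing in $y$ and, by averaging, in $q$.

**Lemma 3.** *Let $\sigma$ have bounded support, and let $b_l$ be a coordinate of $b$. Then $\Pi_{q+1,x}(b_l\sigma)$ has a density whose absolute value at $u$ is at most $\Delta_q(\sigma,|u|)$.*

*Proof.* If $V$ is uniform on $[-1,1]$, then $b_l$ times the law of $h+b_lV$ has density $\{1(h+b_l>u)-1(h-b_l>u)\}/2$. Apply this to the $l$th coordinate of the last uniform vector. The required density is an average of terms
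$$\tfrac12(\Pi_{q,x_+}\sigma-\Pi_{q,x_-}\sigma)\{(u,\infty)\},\qquad |x_\pm|_\infty\le N-q.$$
This gives the bound for $u\ge0$. The two measures have the same total mass, so for $u<0$ we may use $(-\infty,u]$ instead. ∎

**Lemma 4.** *There is $c_0\in(0,1/3]$ such that, for $q\ge2$ and $|z|\ge S$, the variable $T=a+b^{\rm T}(x+U_q)$ satisfies*
$$\operatorname{pr}(|T|<c_0S)\le\operatorname{pr}(c_0S\le|T|\le3c_0S).$$

*Proof.* By scaling, take $S=1$. If the left side is positive, then $|a|\le1/3+C|b|$. So $|b|\ge c_1$ for a constant $c_1>0$ independent of $c_0$.

The density of $T$ is log-concave and symmetric about $a+b^{\rm T}x$. If this centre lies outside $(-3c_0,3c_0)$, the density is monotone on that interval, and the claim follows.

Otherwise, consider the density of $b^{\rm T}U_q/|b|$. Its maximum is at least $1/(2q\sqrt p)$, by the length of its support. Its Lipschitz constant is at most $p/4$, because the largest coordinate of $b$ contributes a triangular convolution factor. For small $c_0$, the density of $T$ therefore exceeds half its maximum throughout $[-3c_0,3c_0]$. This again gives the claim. ∎

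**The recursion.** Put $s_j=\max(\alpha/2-2j,1)$, and define $R_0\ge\dots\ge R_m\ge1$ by
$$R_0=\epsilon^{-2/\alpha},\qquad R_{j+1}^{\,\alpha-s_j+2}=R_j^{\,\alpha-s_j}.$$
Let $\sigma_j=w_1\cdots w_j\,1(|z|\le R_j)(\mu-\mu_0)$. Then $\Delta_{2j+1}(\sigma_j,y)=0$ for $y>C_0R_j$. We claim that
$$\Delta_{2j+1}(\sigma_j,y)\le C\ell^jR_j^{-\alpha}\Bigl(\frac{R_j}{1+y}\Bigr)^{s_j},\qquad 0\le y\le C_0R_j.\tag{9}$$

Consider first $j=0$. For a box $Q\subset Q_0$ and an interval $J\subset\{|u|\ge y\}$, A2 and $d(\mu)\le\epsilon$ give
$$|(P_\mu-P_{\mu_0})(Q\times J)|\le C\epsilon(1+y)^{-\alpha/2}+\epsilon^2.$$
By A1 and the fundamental theorem of calculus in each coordinate, the reciprocal of the density of $X$ on $Q_0$ is an integral of indicators of boxes against a finite signed measure. So the same bound, up to a constant, holds for $\Delta_1(\mu-\mu_0,y)$. By (7), we also have
$$\mu(|z|>R)\le CR^{-\alpha},\qquad 1\le R\le R_0.\tag{10}$$
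Truncation at $R_0$ thus costs $O(\epsilon^2)$, which proves (9) for $j=0$.

Now assume (9) for some $j<m$. Write $R=R_j$, $S=R_{j+1}$, $s=s_j$, $w=w_{j+1}$, $\Delta=\Delta_{2j+1}(\sigma_j,\cdot)$ and $\Pi=\Pi_{2j+3,x}$.

By Lemma 3, the density of $\Pi(b_l\sigma_j)$ is bounded by $\Delta(|u|)$. By two applications of the lemma, that of $\Pi(b_l^2\sigma_j)$ is bounded by $2\int_{|u|}^\infty\Delta$. Expanding $w$, we obtain for every interval $J\subset\{y\le|u|\le C_0S\}$ that
$$|\Pi(w\sigma_j)(J)|\le CH(y),\qquad H(y)=\Delta(y)+\int_y^\infty\min(1+v,S)\Delta(v)\,dv.\tag{11}$$

Next we remove the region $|z|>S$. Write $w\sigma_j=\rho-\rho_0$, where $\rho$ and $\rho_0$ are the positive measures coming from $\mu$ and $\mu_0$. Since $\rho_0\le C\mu_0$, we have $\rho_0(|z|\ge cS)\le CS^{-\alpha}$. For $\rho$, Lemma 4 and (11) give
$$\Pi\{1(|z|>S)\rho\}([-C_0S,C_0S])\le2\,\Pi\rho(c_0S\le|u|\le C_0S)\le C\{H(c_0S)+S^{-\alpha}\}.$$
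Hence
$$\Delta_{2j+3}(\sigma_{j+1},y)\le C\bigl[H\{\min(y,c_0S)\}+S^{-\alpha}\bigr].$$

Insert (9) in the definition of $H$ and split the integral at $S$. Since $s\ge1$ and $\Delta$ vanishes beyond $C_0R$, for $y\le c_0S$ we get
$$H(y)\le C\ell^{j+1}R^{s-\alpha}\max\{(1+y)^{2-s},S^{2-s}\}.$$
By the choice of $S$, we have $R^{s-\alpha}S^{2-s}=S^{-\alpha}$. Therefore
$$\Delta_{2j+3}(\sigma_{j+1},y)\le C\ell^{j+1}S^{-\alpha}\Bigl(\frac{S}{1+y}\Bigr)^{(s-2)_+},\qquad y\le C_0S.\tag{12}$$
As $(s_j-2)_+\le s_{j+1}$, this proves (9) for $j+1$.

**Conclusion.** The product $w_1\cdots w_m$ vanishes $\mu_0$-almost everywhere and is at least $c\min(1,\min_jw_j)$. Take $j=m-1$, $y=0$ and $J=\mathbb R$ in (12), and use (10) for the remaining mass. This gives
$$L(\mu)\le C\ell^mR_m^{-\alpha+(s_{m-1}-2)_+}.$$
We have $s_j=\alpha/2-2j$ for $j<k$, and $s_j=1$ for $k\le j<m$. Hence
$$\frac{\log R_m}{\log R_0}=\prod_{j=0}^{m-1}\frac{\alpha-s_j}{\alpha-s_j+2}=\frac{\alpha}{\alpha+4k}\Bigl(\frac{\alpha-1}{\alpha+1}\Bigr)^{m-k}\le\frac{\alpha}{\alpha+4m}.$$
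If $\alpha\le4m$, this ratio equals $\gamma$ and $s_{m-1}\le2$, so (8) holds. If $\alpha>4m$, then $k=m$ and $\gamma=1/2$, and the bound is $C\ell^mR_m^{-\alpha/2-2m}=C\ell^m\epsilon$. ∎

### S.5 Proof of Theorem 5

Write $\beta_j=\beta+b_jv$ with $b_1<\dots<b_m$ and $|x^{\rm T}v|\le1/2$ on $\mathcal X$. We use only laws whose slopes lie on this line. Subtracting $X^{\rm T}\beta$ from $Y$, we may assume that $p=1$, that $|x|\le1/2$, and that the slopes are $b_1,\dots,b_m$.

Write $\sigma\sim\sigma'$ if $\widehat\sigma=\widehat\sigma'$ on $|s|\le|t|/2$. Such measures have the same projections at all $x\in\mathcal X$. We first construct higher order analogues of $\Gamma_\eta$.

**Lemma 5.** *Let $1\le q\le m$ and $r\ge1$. There are signed measures $\nu_a=\nu_a^{q,r}$ on $\mathbb R$, indexed by $a\in\mathbb R$, with the following properties. The constants do not depend on $a$ or $r$.*

*(i) The measure $\nu_a$ is a density bounded below by $cr(r+|z|)^{-2q-2}$, minus atoms at $b_1,\dots,b_q$ of size at most $C/(r^2+a^2)$.*

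*(ii) Its moments of order less than $2q$ vanish, and $\int b^{2q}\,d|\nu_a|\le C$.*

*(iii) For real $s$, the function $a\mapsto\int e^{isb}\nu_a(db)$ is bounded and extends to an entire function of exponential type at most $|s|$.*

*Proof.* Let $W(\zeta)=\prod_{l\le q}(\zeta-b_l)$, and set
$$D_a(\zeta)=(\zeta+ir)W(\zeta)-\frac{r^2+a^2}{q}W'(\zeta),\qquad f_l=\frac{q}{(r^2+a^2)W'(b_l)^2}.$$
Since $W'/W=\sum_l(\zeta-b_l)^{-1}$, we have $\operatorname{Im}(D_a/W)\ge r$ in the closed upper half-plane, away from the $b_l$. Also $D_a(b_l)\ne0$. So all zeros of $D_a$ lie in the open lower half-plane. Define
$$\nu_a(db)=\frac{r\,db}{\pi|D_a(b)|^2}-\sum_{l=1}^qf_l\,\delta_{b_l}(db).$$
Property (i) follows from $|D_a(b)|\le C(r+|z|)^{q+1}$.

The rational function $\Phi=-1/(WD_a)$ has residue $f_l$ at $b_l$. Thus $\Phi_0=\Phi-\sum_lf_l/(\zeta-b_l)$ has poles only in the lower half-plane. On the real line $\operatorname{Im}\Phi_0=r/|D_a|^2$, so the density of $\nu_a$ is $(\Phi_0-\overline{\Phi_0})/(2\pi i)$. Closing the contour in the lower half-plane and adding the atoms gives, for $s\ge0$,
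$$\int e^{-isb}\nu_a(db)=\frac1{2\pi i}\oint\frac{e^{-is\zeta}}{W(\zeta)D_a(\zeta)}\,d\zeta.\tag{13}$$
Here the contour is a positively oriented circle around all the poles.

The polynomial $WD_a$ is monic of degree $2q+1$, and the density of $\nu_a$ is $O(|b|^{-2q-2})$. Differentiating (13) at $s=0+$ shows that the moments of order less than $2q$ vanish and that the moment of order $2q$ equals one. With (i), this gives (ii).

The right side of (13) is entire in $a$. As $|\zeta|\to\infty$,
$$\zeta D_a(\zeta)/W(\zeta)=\zeta(\zeta+ir)-(r^2+a^2)\{1+O(|\zeta|^{-1})\}.$$
So for any $\kappa>1$ and all large complex $a$, we have $|WD_a|\ge1$ on $|\zeta|\ge\kappa|a|$. Integrating over $|\zeta|=\kappa|a|$ bounds (13) by $\kappa|a|e^{\kappa s|a|}$. Hence the type is at most $s$. The other sign of $s$ follows by conjugation. Boundedness for real $a$ holds because $|\nu_a|(\mathbb R)=2\sum_lf_l$. ∎

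**The layers.** Assume first that $\alpha\le4m$. Then $\alpha<4k+2$. Define
$$R_k=n^{1/(\alpha+4k)},\qquad R_{j+1}^{\alpha+1}=R_j^{\alpha-1}\quad(k\le j<m),$$
so that $R_m^{-\alpha}=n^{-\gamma}$.

Let $N_j=\alpha+1+j(2m+2)$. Choose functions $\chi_j(u)\asymp(1+|u|)^{-N_j}$ whose Fourier transforms are supported in $[-1,1]$. They are obtained by convolving $(1+|u|)^{-N_j}$ with a nonnegative Schwartz function having such a transform.

Choose $2m+1$ increasing nodes with $b_1,\dots,b_m$ in the even positions. Let $\tau$ be the signed measure representing the divided difference of order $2m$ at these nodes. Its signs alternate, so it is negative exactly at the $b_j$. Define
$$\Lambda_m=R_m^{-\alpha-1}\chi_m(a/R_m)\,da\,\tau(db),$$
$$\Lambda_j=R_j^{1-\alpha}\chi_j(a/R_j)\,da\,\nu_a^{\,j+1,R_{j+1}}(db),\qquad k\le j<m.$$
Each $\Lambda_j$ has total mass zero. Its negative part lies on the lines $b=b_l$, with density at most $C(1+|a|)^{-\alpha-1}$. For $j<m$ this follows from Lemma 5(i) and $R_j^{1-\alpha}\chi_j(a/R_j)\le C(1+|a|)^{1-\alpha}$. By A4, $\Lambda_j\ge-C\mu_0$.

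**Smoothing.** Let $\omega$ be a real Schwartz function with $\widehat\omega=1$ on $[-1,1]$, and put $\omega_R(b)=R^{-1}\omega(b/R)$. Let $E_j$ be the convolution of $\Lambda_j$ with $\omega_{R_j}$ in the variable $b$.

By Lemma 5(iii) and the Paley–Wiener theorem, $\widehat\Lambda_j(t,s)=0$ if $|t|>|s|+1/R_j$. For $j=m$ this is immediate. On the cone $|s|\le|t|/2$, either this inequality holds or $\widehat\omega(R_js)=1$. Hence $\Lambda_j\sim E_j$.

We claim that
$$|E_j(a,b)|\le CR_j^{-\alpha-2j-2}\chi_j(a/R_j)(1+|b|/R_j)^{-2j-2}.\tag{14}$$
For $j=m$, the mean value theorem for divided differences gives (14), with any negative power in the last factor.

For $j<m$, put $q=j+1$ and $R=R_j$. The function $u\mapsto\omega_R(b-u)$ differs from its Taylor polynomial of degree $2q-1$ at zero by at most
$$CR^{-1}(R+|b|)^{-2q}u^{2q}.$$
For $|u|\le(R+|b|)/2$ this is Lagrange's remainder bound. For larger $|u|$ it holds for the function and each Taylor term separately. Integrating against $\nu_a$ and using Lemma 5(ii) proves (14).

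**Absorption.** Let $k<j\le m$. Since $R_{j-1}^{1-\alpha}=R_j^{-\alpha-1}$, Lemma 5(i) shows that the positive density of $\Lambda_{j-1}$ is at least
$$cR_j^{-\alpha-2j-2}\chi_{j-1}(a/R_{j-1})(1+|z|/R_j)^{-2j-2}.$$
We have $R_{j-1}\ge R_j$ and $N_j\ge N_{j-1}+2j+2$. By (14), this density is therefore at least $|E_j|/M$, for a constant $M$ independent of $n$. Put
$$\Lambda=\Lambda_m+\sum_{j=k+1}^mM^{m-j}(M\Lambda_{j-1}-E_j).$$
Then $\Lambda$ has total mass zero, and $\Lambda\ge(\Lambda_m)_+-C\mu_0$. Replacing each $\Lambda_j$ by $E_j$ makes the sum telescope, so $\Lambda\sim M^{m-k}E_k$.

For a small fixed $\delta>0$, the measure $\mu_n=\mu_0+\delta\Lambda$ is thus a probability law. The measure $(\Lambda_m)_+$ has mass $cR_m^{-\alpha}$ and sits at fixed slopes different from the $b_j$. So $L(\mu_n)\ge c\delta n^{-\gamma}$.

**Distance between the samples.** Write $R=R_k$. The conditional densities under $\mu_n$ and $\mu_0$ differ by $\delta M^{m-k}\int E_k(y-bx,b)\,db$. Uniformly in $|x|\le1/2$,
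$$\int(1+|y-bx|)^{-N_k}(1+|b|)^{-2k-2}\,db\le C(1+|y|)^{-2k-2}.$$
This is clear for $|y|\le1$. For $|y|>1$, the region $|y-bx|\ge|y|/2$ contributes $O(|y|^{-N_k})$, and $N_k\ge2k+2$. The remaining region is empty if $x=0$. Otherwise it has $|b|\ge|y|/(2|x|)$ and contributes at most $C|x|^{-1}(|x|/|y|)^{2k+2}$.

By (14) and scaling, the conditional densities differ by at most $C\delta R^{-\alpha-2k-1}(1+|y|/R)^{-2k-2}$. Using A4 and $\alpha<4k+2$, the chi-squared divergence of $P_{\mu_n}$ from $P_{\mu_0}$ is at most
$$C\delta^2R^{-2\alpha-4k-2}\int(1+|y|/R)^{-4k-4}(1+|y|)^{\alpha+1}dy\le C\delta^2R^{-\alpha-4k}=\frac{C\delta^2}{n}.$$
The divergence between the laws of the samples is at most $e^{C\delta^2}-1$. A small $\delta$ therefore makes their total variation distance at most $\theta$.

Finally, let $\alpha>4m$, so that $\gamma=1/2$. Take $R_m=1$ and $\mu_n=\mu_0+\delta n^{-1/2}\Lambda_m$. Then $L(\mu_n)\ge c\delta n^{-1/2}$. Since $E_m$ decays faster than any power of $b$, the conditional densities differ by at most $C\delta n^{-1/2}(1+|y|)^{-\alpha-1}$. The chi-squared divergence is again at most $C\delta^2/n$. ∎
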